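\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\title{Line-Search-Independent Convergence of the Hager--Zhang Riemannian Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hager--Zhang conjugate gradient method generates sufficient descent directions for arbitrary step sizes. Its known convergence theorems, however, require strong convexity or the Wolfe curvature condition, and on Riemannian manifolds they require both. This paper removes these requirements. We prove that, if the parameter $\mu$ of the method exceeds $1/2$, then a small slope along the search direction can shrink only by a relative amount of second order in the step length, however the step is chosen. It follows that the unmodified method converges globally for nonconvex functions, on any manifold and with any retraction, when the step lengths are capped by a sequence that is square-summable but not summable. One may use an Armijo, Wolfe, or strong Wolfe line search, or no line search at all. These results are sharp. For caps $(k+1)^{-\gamma}$ and $\mu\neq1/2$, convergence is guaranteed if and only if $\mu>1/2$ and $1/2<\gamma\leq1$, and the best rate attainable with $N$ predetermined step lengths is $\Theta(N^{-1/4})$. For the truncated formula of Hager and Zhang, we prove convergence under Armijo backtracking alone, without diminishing caps, for every smooth function with compact sublevel sets on Euclidean space or a Hadamard manifold, and for generic functions on a compact manifold.
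\end{abstract}

\section{Introduction}
Most convergence analyses of nonlinear conjugate gradient methods in Euclidean space are tied to a particular line search. Hager and Zhang \cite{HZ} found a formula whose directions satisfy the sufficient descent condition for all step sizes. The formula has a parameter $\mu>1/4$ (see \cite{HZsurvey}). They took $\mu=2$, and Dai and Kou \cite{DK} later recommended $\mu=1$. Hager and Zhang proved convergence for strongly convex functions. For nonconvex functions with bounded level sets, they proved convergence of a truncated formula under the Wolfe conditions, building on an argument of Gilbert and Nocedal \cite{GN}. Some restriction is unavoidable. With exact line searches the untruncated method is the Polak--Ribi\`ere--Polyak method, and Powell \cite{Powell} showed that this method can cycle (see also Diao \cite{Diao}).

The curvature condition keeps the denominator of the Hager--Zhang (HZ) formula under control. Without it, the denominator can have either sign and be arbitrarily small. For this reason, results for Armijo line searches assume strong convexity or change the formula, as in the cautious update of Zhang and Zhou \cite{ZZ}. For other formulas, Grippo and Lucidi \cite{GL} and Sun and Zhang \cite{SZ} obtained convergence from specially designed step sizes, and Dai \cite{Dai} found a self-adjusting property of the Dai--Yuan method that does not depend on the line search.

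Conjugate gradient methods extend to Riemannian manifolds by means of retractions and vector transports \cite{AMS,RW,SatoIwai,Sato}. Sakai and Iiduka \cite{SI} formulated the HZ method with a general retraction and the scaled vector transport of Sato and Iwai \cite{SatoIwai}, and showed that the sufficient descent property carries over. In their experiments the method converged quickly under Armijo, Wolfe, and strong Wolfe line searches alike, but they gave no convergence theorem for it. Sakai, Sato, and Iiduka \cite{SSI} then proved convergence for strongly convex functions, the exponential retraction, and Wolfe steps, and left general retractions to future work. A compact manifold carries no strongly convex function. To our knowledge, therefore, no convergence theorem has been available for this method on a sphere or a Stiefel manifold, with any line search.

In this paper, we show that the convergence of the HZ method is governed by the lengths of the steps and not by the way they are found. The main tool is an inequality between the slopes of two successive search directions that holds for arbitrary step sizes (Theorem \ref{thm:slope}). It shows that small denominators do no harm, and it has two groups of consequences.

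First, the untruncated method converges for nonconvex functions with any retraction, provided that the maximum step length allowed to the line search decreases suitably (Theorem \ref{thm:global}). The line search may even be omitted. Under a line search, the rate at a nondegenerate minimizer remains linear (Theorem \ref{thm:linear}). Second, under much weaker restrictions on the steps, the method can fail only by following a complete geodesic that stays in a compact set (Theorem \ref{thm:geodesic}). In particular, the nonconvex convergence theorem of Hager and Zhang remains true for plain Armijo backtracking, and it extends to Hadamard manifolds (Corollary \ref{cor:Hadamard}).

We also prove that our condition on the maximum step lengths is necessary, that our rate is optimal for predetermined step lengths, and that for $1/4<\mu<1/2$ the iterates can converge to a noncritical point. Thus, sufficient descent alone does not explain the robustness observed in \cite{SI}.

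Section \ref{sec:RCG} describes the method, and Section \ref{sec:slope} proves the slope inequality. Section \ref{sec:LS} lists the step size rules that we cover. Section \ref{sec:conv} gives the convergence theorems, and Section \ref{sec:sharp} gives the counterexamples. Section \ref{sec:conclusion} summarizes the results.

\section{The Hager--Zhang Riemannian Conjugate Gradient Method}\label{sec:RCG}
Let $M$ be a finite-dimensional Riemannian manifold. We omit the base point from inner products and norms.

\begin{problem}\label{pbl:main}
Given a smooth function $f:M\to\real$ with $f_*:=\inf f>-\infty$, minimize $f(x)$ over $x\in M$.
\end{problem}

\begin{definition}[Retraction and scaled vector transport \cite{AMS,SatoIwai}]
A retraction is a smooth map $R:TM\to M$ with $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}$. For $\eta,\xi\in T_xM$, set
\[
\vtran^R_\eta(\xi):=\mathrm{D}R_x(\eta)[\xi],\qquad
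\vtran^S_\eta(\xi):=\min\left\{1,\frac{\norm{\xi}}{\norm{\vtran^R_\eta(\xi)}}\right\}\vtran^R_\eta(\xi),
\]
with $\vtran^S_\eta(\xi):=0$ if $\vtran^R_\eta(\xi)=0$.
\end{definition}

In Euclidean space we always take $R_x(\eta)=x+\eta$. Write $g_k:=\grad f(x_k)$. Starting from $x_0$ and $\eta_0:=-g_0$, the method computes
\begin{equation}\label{eq:method}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\vtran^S_{\alpha_k\eta_k}(\eta_k),
\end{equation}
where $\alpha_k>0$. We assume throughout that $g_k\neq0$ for all $k$, since otherwise the method stops at a critical point. We use the normalized quantities
\[
u_k:=\frac{\eta_k}{\norm{\eta_k}},\qquad t_k:=\alpha_k\norm{\eta_k},\qquad a_k:=-\ip{g_k}{u_k},
\]
and call $t_k$ the \emph{step length} and $a_k$ the \emph{slope}. Thus, $a_k/\norm{g_k}$ is the cosine of the angle between $\eta_k$ and $-g_k$. Further, let
\begin{gather*}
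v_k:=\vtran^S_{t_ku_k}(u_k),\qquad y_{k+1}:=g_{k+1}-\vtran^S_{t_ku_k}(g_k),\\
p_k:=\ip{g_{k+1}}{v_k},\qquad \Delta_k:=p_k+a_k,\qquad B_k:=\beta_{k+1}\norm{\eta_k}.
\end{gather*}
Then $\norm{v_k}\leq1$ and $\eta_{k+1}=-g_{k+1}+B_kv_k$. In this notation, the Riemannian HZ formula of \cite{SI} is $\beta^{\mathrm{HZ}}_{k+1}=B^{\mathrm{HZ}}_k/\norm{\eta_k}$, where
\begin{equation}\label{eq:HZ}
B_k^{\mathrm{HZ}}:=\frac{\ip{g_{k+1}}{y_{k+1}}}{\Delta_k}-\mu\frac{\norm{y_{k+1}}^2p_k}{\Delta_k^2}.
\end{equation}
If $\Delta_k$ is exactly zero, the formula is undefined and we set $B_k^{\mathrm{HZ}}:=0$. No safeguard is applied to small or negative $\Delta_k$. The \emph{truncated} formula of \cite{HZ}, with a parameter $\zeta>0$, is
\begin{equation}\label{eq:trunc}
B_k=\max\left\{B_k^{\mathrm{HZ}},\,-\frac{1}{\min\{\zeta,\norm{g_k}\}}\right\}.
\end{equation}

In Sections \ref{sec:slope}--\ref{sec:conv}, we assume that
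\begin{equation}\label{eq:standing}
\mu>\frac12\quad\text{and}\quad B_k=s_kB_k^{\mathrm{HZ}}\ \text{ for some }s_k\in[0,1],
\end{equation}
and we put $\theta:=1-1/(2\mu)\in(0,1)$. Both \eqref{eq:HZ} and \eqref{eq:trunc} are of this form.

\begin{assumption}\label{asm:main}
There are $L>0$ and $\bar r\in(0,\infty]$ such that, for all $k$ and $0\leq t\leq\bar r$, the function $\phi_k(t):=f(R_{x_k}(tu_k))$ satisfies
\[
\abs{\phi_k'(t)-\phi_k'(0)}\leq Lt,\qquad
\norm{\grad f(R_{x_k}(tu_k))-\vtran^S_{tu_k}(g_k)}\leq Lt.
\]
\end{assumption}

In Euclidean space, this holds with $\bar r=\infty$ if the gradient is $L$-Lipschitz. It also holds for every finite $\bar r$ whenever the iterates lie in a compact set, for example when $M$ is compact. Indeed, with $\vtran^R$ in place of $\vtran^S$, both differences are smooth in $(x_k,u_k,t)$ and vanish at $t=0$, while
\begin{equation}\label{eq:scaling}
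\norm{\vtran^S_{tu}(\xi)-\vtran^R_{tu}(\xi)}=\max\left\{0,\norm{\vtran^R_{tu}(\xi)}-\norm{\xi}\right\}\leq Ct\norm{\xi}.
\end{equation}
Here and below, $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

\section{A Slope Property of the Hager--Zhang Method}\label{sec:slope}
The sufficient descent condition bounds $\ip{g_k}{\eta_k}$, but it allows $\eta_k$ to become very long and almost orthogonal to $g_k$. The next theorem limits the speed at which this can happen. Inequality \eqref{eq:descent} is known \cite{HZ,SI,SSI}, and \eqref{eq:slope} is the new statement.

\begin{theorem}\label{thm:slope}
Assume \eqref{eq:standing}, and let the step sizes be arbitrary. Then, for all $k$,
\begin{equation}\label{eq:descent}
a_k\norm{\eta_k}=-\ip{g_k}{\eta_k}\geq\left(1-\frac1{4\mu}\right)\norm{g_k}^2\geq\frac12\norm{g_k}^2
\end{equation}
and
\begin{equation}\label{eq:slope}
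E_ka_{k+1}\geq\min\left\{a_k,\frac\theta4\norm{g_{k+1}}\right\}+\frac{\theta\norm{g_{k+1}}^2}{4\norm{\eta_{k+1}}},
\qquad E_k:=1+\frac{\mu}{\theta}\frac{\norm{y_{k+1}}^2}{\norm{g_{k+1}}^2}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:descent} is clear for $k=0$. Suppose that it holds for $k$, so that $a_k>0$. We drop the indices from $a_k,p_k,\Delta_k,B_k,E_k,g_{k+1},y_{k+1}$, and put $G:=\norm{g}$ and $D:=-\ip{g}{\eta_{k+1}}=G^2-Bp$. We claim that
\begin{equation}\label{eq:claim}
D\geq\left(1-\frac1{4\mu}\right)G^2,\qquad a\abs{B}\leq ED-\frac\theta2G^2.
\end{equation}
Both inequalities hold if $B=0$, and both are affine in $s_k\in[0,1]$. It therefore suffices to treat $B=B^{\mathrm{HZ}}$ with $\Delta\neq0$ and $y\neq0$. Define
\[
h:=\frac{\norm{y}}{G},\qquad \chi:=\frac{\ip{g}{y}}{G\norm{y}}\in[-1,1],\qquad q:=\frac{hp}{\Delta},\qquad w:=\chi q-\mu q^2.
\]
From \eqref{eq:HZ}, we have
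\[
Bp=G^2w,\qquad B\Delta=G^2h(\chi-\mu q),\qquad D=G^2(1-w).
\]
Since $w\leq1/(4\mu)$, the first inequality in \eqref{eq:claim} holds. Considering the two signs of $w$ separately, we also obtain
\begin{equation}\label{eq:w}
\abs{w}\leq(1-w)-\theta.
\end{equation}
Moreover,
\[
2\mu(1-w)-(\chi-\mu q)^2=2\mu-\chi^2+\mu^2q^2\geq0,
\]
and hence
\begin{equation}\label{eq:young}
h\abs{\chi-\mu q}\leq\frac\theta2+\frac{h^2(\chi-\mu q)^2}{2\theta}\leq\frac\theta2+\frac{\mu}{\theta}h^2(1-w).
\end{equation}
Because $a=\Delta-p$, we have $a\abs{B}\leq\abs{B\Delta}+\abs{Bp}$. Adding \eqref{eq:w} and \eqref{eq:young} and multiplying by $G^2$ gives the second inequality in \eqref{eq:claim}.

Finally, $\norm{\eta_{k+1}}\leq G+\abs{B}$ because $\norm{v_k}\leq1$. Thus,
\[
\min\left\{a,\frac\theta4G\right\}\norm{\eta_{k+1}}\leq\frac\theta4G^2+a\abs{B}\leq ED-\frac\theta4G^2.
\]
Division by $\norm{\eta_{k+1}}$ yields \eqref{eq:slope}.
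\end{proof}

The point of \eqref{eq:slope} is that $E_k-1$ is quadratic in $y_{k+1}$. The losses of slope can therefore be summable along a path of infinite length.

\begin{corollary}\label{cor:slope}
If $\norm{g_j}\geq\varepsilon>0$ for $0\leq j\leq k$, then
\begin{equation}\label{eq:product}
a_k\geq\frac{\theta\varepsilon}{4}\exp\left(-\frac{\mu}{\theta\varepsilon^2}\sum_{j=1}^k\norm{y_j}^2\right).
\end{equation}
\end{corollary}

\begin{proof}
Put $b:=\theta\varepsilon/4$. We have $a_0=\norm{g_0}\geq b$, and \eqref{eq:slope} gives $\min\{a_{j+1},b\}\geq\min\{a_j,b\}/E_j$ for $j<k$. Now use $E_j\leq\exp(E_j-1)$.
\end{proof}

\section{Line Search Algorithms on Riemannian Manifolds}\label{sec:LS}
For $0<c_1<c_2<1$, the Armijo condition is
\begin{equation}\label{eq:Armijo}
f(x_{k+1})\leq f(x_k)-c_1a_kt_k.
\end{equation}
The Wolfe conditions add $\phi_k'(t_k)\geq-c_2a_k$, and the strong Wolfe conditions add $\abs{\phi_k'(t_k)}\leq c_2a_k$. The line search algorithms in \cite[Section 4]{SI} take a maximum step size $\alpha_{\mathrm{hi}}$ as an input. Choosing $\alpha_{\mathrm{hi}}=r_k/\norm{\eta_k}$ restricts the step length to $t_k\leq r_k$, and we call $r_k$ a \emph{cap}. Caps are always assumed to form a bounded sequence in $(0,\bar r]$. We consider three classes of step size rules.

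\begin{description}
\item[(S1) No line search.] $t_k=r_k$.
\item[(S2) Capped line search.] Condition \eqref{eq:Armijo} holds, and, for some $c_3\in(0,1]$,
\[
\min\{r_k,c_3a_k/L\}\leq t_k\leq r_k.
\]
\item[(S3) Ordinary line search.] Condition \eqref{eq:Armijo} holds, and $t_k\geq c\min\{1,a_k\}$ for some $c>0$.
\end{description}

The standard algorithms belong to these classes and do not need to know $L$. Indeed, Assumption \ref{asm:main} gives
\begin{equation}\label{eq:upper}
\phi_k(t)\leq\phi_k(0)-a_kt+\frac L2t^2\qquad(0\leq t\leq\bar r).
\end{equation}
Hence, the Armijo condition holds for $t\leq\min\{\bar r,2(1-c_1)a_k/L\}$. Likewise, every Wolfe step satisfies $t_k\geq\min\{\bar r,(1-c_2)a_k/L\}$. It follows that backtracking by a fixed factor from $r_k$ satisfies (S2). So does a Wolfe or strong Wolfe search on $(0,r_k]$ that may return $r_k$ when $r_k$ satisfies \eqref{eq:Armijo}. Such a search is well defined: if $r_k$ violates \eqref{eq:Armijo}, then a minimizer of $\phi_k(t)+c_1a_kt$ on $[0,r_k]$ is a strong Wolfe step.

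Uncapped Wolfe and strong Wolfe searches satisfy (S3). So does backtracking from a fixed $\alpha_{\mathrm{hi}}$, because \eqref{eq:descent} implies $\norm{\eta_k}\geq\norm{g_k}/2\geq a_k/2$.

For (S1), we put $c_1:=1/2$ and $c_3:=1$. Then, for both (S1) and (S2),
\begin{equation}\label{eq:capped}
Lr_k\leq c_3a_k\quad\Longrightarrow\quad f(x_{k+1})\leq f(x_k)-c_1a_kr_k.
\end{equation}

\begin{lemma}\label{lem:inf}
Under Assumption \ref{asm:main}, we have $\inf_ka_k=0$ if the steps satisfy (S3), or if they satisfy (S1) or (S2) with $r_k\to0$ and $\sum_kr_k=\infty$.
\end{lemma}

\begin{proof}
Suppose that $\inf_ka_k>0$. Under (S3), each step decreases $f$ by a fixed amount. In the other cases, \eqref{eq:capped} applies for all large $k$. Either way $f(x_k)\to-\infty$, which is impossible.
\end{proof}

\section{Global Convergence Properties of the Hager--Zhang Method}\label{sec:conv}

\subsection{Convergence with Capped Step Lengths}
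The relevant condition on the caps is
\begin{equation}\label{eq:C}
\sum_{k=0}^\infty r_k\exp\left(-\lambda\sum_{j<k}r_j^2\right)=\infty\qquad\text{for every }\lambda>0.
\end{equation}
It holds whenever
\begin{equation}\label{eq:RM}
\sum_kr_k=\infty\quad\text{and}\quad\sum_kr_k^2<\infty.
\end{equation}
For $r_k=(k+1)^{-\gamma}$ with $\gamma\geq0$, each of the two conditions is equivalent to $1/2<\gamma\leq1$.

\begin{theorem}\label{thm:global}
Let $M$ be any Riemannian manifold and $R$ any retraction. Suppose that \eqref{eq:standing} and Assumption \ref{asm:main} hold.
\begin{enumerate}
\item[(i)] If the steps satisfy (S2) with \eqref{eq:C}, or (S1) with \eqref{eq:RM}, then
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}\norm{g_k}=0.
\end{equation}
\item[(ii)] If the steps satisfy (S1) or (S2), then, for every $N\geq1$,
\begin{equation}\label{eq:rate}
\min_{k<N}\norm{g_k}\leq C\left(L\Bigl(\sum_{k<N}r_k^2\Bigr)^{1/2}+\frac{f(x_0)-f_*}{\sum_{k<N}r_k}\right),
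\end{equation}
where $C$ depends only on $\mu$, $c_1$, and $c_3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all cases, $\norm{y_{k+1}}\leq Lr_k$. Put $S_k:=\sum_{j<k}r_j^2$.

(i) If \eqref{eq:liminf} fails, then $\varepsilon:=\inf_k\norm{g_k}>0$. By \eqref{eq:product}, we have $a_k\geq ce^{-\lambda S_k}$ with $\lambda:=\mu L^2/(\theta\varepsilon^2)$. Under \eqref{eq:RM}, this contradicts Lemma \ref{lem:inf}. Under (S2), the boundedness of the caps gives
\[
f(x_k)-f(x_{k+1})\geq c_1a_k\min\{r_k,c_3a_k/L\}\geq cr_ke^{-2\lambda S_k}.
\]
Condition \eqref{eq:C} then implies $f(x_k)\to-\infty$, a contradiction.

(ii) Let $\varepsilon:=\min_{k<N}\norm{g_k}$ and $C_0:=\max\{\sqrt{\mu/\theta},\,4e/(\theta c_3)\}$. If $\varepsilon\leq C_0L\sqrt{S_N}$, we are done. Otherwise, \eqref{eq:product} gives $a_k\geq\theta\varepsilon/(4e)$ for $k<N$, and therefore $Lr_k\leq\varepsilon/C_0\leq c_3a_k$. Summing \eqref{eq:capped}, we obtain
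\[
f(x_0)-f_*\geq\frac{c_1\theta\varepsilon}{4e}\sum_{k<N}r_k,
\]
which proves \eqref{eq:rate}.
\end{proof}

For the constant caps $r_k=rN^{-3/4}$, the right-hand side of \eqref{eq:rate} is $O(N^{-1/4})$. With $r=\sqrt{(f(x_0)-f_*)/L}$, it equals
\begin{equation}\label{eq:best}
2C\sqrt{L(f(x_0)-f_*)}\,N^{-1/4}.
\end{equation}

No caps are needed if the gradient differences are square-summable for another reason.

\begin{corollary}
Suppose that \eqref{eq:standing}, Assumption \ref{asm:main}, and (S3) hold. Then \eqref{eq:liminf} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $t_k\leq\bar r$ and $f(x_k)-f(x_{k+1})\geq ct_k^2$ for all $k$;
\item[(ii)] $M=\real^n$, and $f$ is convex with an $L$-Lipschitz gradient.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $\norm{y_{k+1}}^2\leq L^2t_k^2$. In case (ii), the standard inequality for smooth convex functions gives
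\[
\norm{y_{k+1}}^2\leq2L\bigl(f(x_{k+1})-f(x_k)+a_kt_k\bigr)\leq2La_kt_k.
\]
In both cases, $\sum_k\norm{y_k}^2\leq C(f(x_0)-f_*)$. Apply Corollary \ref{cor:slope} and Lemma \ref{lem:inf}.
\end{proof}

Case (i) covers decrease tests of the kind used in \cite{GL}, as well as the explicit step $t_k=\min\{\bar r,a_k/L\}$ of the kind used in \cite{SZ}.

Next, we show that diminishing caps do not destroy fast local convergence. The bound on $\norm{\eta_k}$ in the proof is a local version of the strongly convex argument of \cite{HZ,SSI}.

\begin{theorem}\label{thm:linear}
Suppose that \eqref{eq:standing}, Assumption \ref{asm:main}, and (S2) hold, with $r_k=r(k+1)^{-\gamma}$ and $0<\gamma\leq1$. If a cluster point $x_\star$ of $\{x_k\}$ is a local minimizer with positive-definite Hessian, then $x_k\to x_\star$ R-linearly, and $t_k/r_k\to0$.
\end{theorem}

\begin{proof}
The values $f(x_k)$ decrease to $f(x_\star)$. On a small compact ball centered at $x_\star$, the functions $f-f(x_\star)$, $\mathrm{dist}(\cdot,x_\star)^2$, and $\norm{\grad f}^2$ are comparable. Suppose that $k$ is large and $x_k$ lies in the concentric ball of half the radius. Then $x_{k+1}$ lies in the larger ball because $t_k\to0$, and its function value places it in the smaller one. Hence, $x_k\to x_\star$.

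At a critical point, the second derivative of $f$ along a retraction curve is given by the Hessian. By continuity, there is $m>0$ such that $\phi_k''\geq m$ on $[0,t_k]$ for all large $k$. From \eqref{eq:scaling} and $g_{k+1}\to0$, we obtain
\[
\Delta_k=\phi_k'(t_k)-\phi_k'(0)+o(t_k)\geq\frac m2t_k.
\]
Thus, $\norm{y_{k+1}}/\Delta_k\leq2L/m$. Formula \eqref{eq:HZ} gives $\norm{\eta_{k+1}}\leq C\norm{g_{k+1}}$, and \eqref{eq:descent} gives $a_k\geq c\norm{g_k}$ for large $k$.

Put $e_k:=(f(x_k)-f(x_\star))^{1/2}$. By (S2), we have $e_k^2-e_{k+1}^2\geq ce_k\min\{r_k,e_k\}$. Hence, for some $\delta\in(0,1)$ and all large $k$,
\[
e_{k+1}\leq e_k-\delta\min\{r_k,e_k\}.
\]
Since $\sum_kr_k=\infty$, we have $e_k\leq r_k$ for arbitrarily large $k$. Since $r_{k+1}/r_k\to1$, this inequality eventually persists, and then $e_{k+1}\leq(1-\delta)e_k$. Finally, \eqref{eq:Armijo} gives $t_k\leq e_k^2/(c_1a_k)\leq Ce_k=o(r_k)$.
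\end{proof}

\subsection{Convergence without Square-Summable Step Lengths}
We now use the last term of \eqref{eq:slope}, which controls the turning of the search directions. The idea that slowly turning directions are incompatible with a bounded level set is due to Gilbert and Nocedal \cite{GN}. Inequality \eqref{eq:slope} makes it available without any line search condition.

Let $SM$ be the unit tangent bundle. For $w=(x,u)\in SM$ and small $t$, put
\[
\Psi_t(w):=\left(R_x(tu),\frac{\vtran^R_{tu}(u)}{\norm{\vtran^R_{tu}(u)}}\right),\qquad
X(w):=\frac{d}{dt}\Big|_{t=0}\Psi_t(w).
\]
The integral curves of the vector field $X$ have the form $(\Gamma,\Gamma')$, where $\Gamma$ is a unit-speed curve in $M$. We call $\Gamma$ an \emph{$R$-geodesic}. If $R$ is a second-order retraction, meaning that the curves $t\mapsto R_x(tu)$ have zero initial acceleration, then the $R$-geodesics are the ordinary unit-speed geodesics. If $R=\exp$, then $\Psi_t$ is the geodesic flow.

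\begin{theorem}\label{thm:geodesic}
Assume \eqref{eq:standing}. Let the step lengths be any bounded positive sequence, and put $\bar t:=\limsup_kt_k$. Suppose that the iterates lie in a compact set $K$, that $\inf_k\norm{g_k}>0$, and that $\inf_ka_k=0$. Suppose also that one of the following holds:
\begin{description}
\item[(G1)] $t_k\to0$;
\item[(G2)] $M$ is complete, $R=\exp$, and the truncated formula \eqref{eq:trunc} is used.
\end{description}
Then there is an $R$-geodesic $\Gamma:\real\to M$ with relatively compact image such that every closed interval of length $\bar t$ contains a time $s$ at which $\Gamma(s)$ is a cluster point of $\{x_k\}$ and $(f\circ\Gamma)'(s)=0$. In particular, $f\circ\Gamma$ is constant in case (G1).
\end{theorem}

\begin{proof}
Let $\varepsilon:=\inf_k\norm{g_k}$, $\bar r:=\sup_kt_k$, and $\kappa_k:=1/\norm{\eta_{k+1}}$. By compactness, $\norm{g_k}\leq C$ and $E_k\leq1+Ct_k^2\leq C$.

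\emph{Step 1: long stretches with small slope.}
For a large integer $m$, let $j$ be the first index with $a_j\leq e^{-m}$, and let $i$ be the smallest index such that $a_i,\dots,a_j\leq1/m$. All limits below are taken as $m\to\infty$, and the constants do not depend on $m$. Since every $a_k$ is positive, $i\to\infty$. Since $a_{i-1}>1/m$, inequality \eqref{eq:slope} gives $a_i\geq c/m$. For $i\leq k<j$, it gives
\begin{equation}\label{eq:window}
E_ka_{k+1}\geq a_k+\frac\theta4\norm{g_{k+1}}^2\kappa_k.
\end{equation}
In what follows, sums are over $i\leq k<j$. Put $\ell:=\sum t_k$ and $Q:=\sum t_k^2\leq\bar r\ell$. From \eqref{eq:window}, we have $e^{-m}\geq a_j\geq(c/m)e^{-CQ}$. Hence, $Q\to\infty$ and $\ell\to\infty$. Summing \eqref{eq:window} and using $a_j\leq a_i$, we obtain
\begin{equation}\label{eq:turning}
\sum\kappa_k\leq C\sum(E_k-1)a_{k+1}\leq\frac{CQ}{m}=o(\ell).
\end{equation}

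\emph{Step 2: reversals are rare.}
By \eqref{eq:descent}, we have $\norm{\eta_{k+1}}\geq m\varepsilon^2/2$ for $i\leq k<j$. Thus, $\abs{B_k}\geq\norm{B_kv_k}\to\infty$ uniformly in this range. Call $k$ a reversal if $B_k<0$. In case (G2), $B_k$ is bounded below, so there are no reversals for large $m$.

In case (G1), we claim that a reversal satisfies
\[
a_{k+1}/\kappa_k=\norm{g_{k+1}}^2-B_kp_k\leq2\norm{g_{k+1}}^2.
\]
This is clear if $p_k\leq0$. If $p_k>0$, then $\Delta_k>p_k$, and \eqref{eq:HZ} gives $\abs{B_kp_k}\leq\norm{g_{k+1}}\norm{y_{k+1}}+\mu\norm{y_{k+1}}^2=o(1)$, which proves the claim. By \eqref{eq:window}, a reversal therefore satisfies $(E_k-\theta/8)a_{k+1}\geq a_k$, so that
\[
\log(a_{k+1}/a_k)\geq\theta/8-Ct_k^2.
\]
Every other index satisfies $\log(a_{k+1}/a_k)\geq-Ct_k^2$. Since $a_j\leq a_i$, the number of reversals is at most $CQ$. Moreover, $Q=o(\ell)$ because $t_k\to0$.

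\emph{Step 3: comparison with the flow.}
Multiply $X$ by a compactly supported smooth function with values in $[0,1]$ that equals $1$ over a neighborhood of $K$. In case (G2), we require it to equal $1$ over the closed $\bar r$-neighborhood of $K$. Let $\Phi_s$ be the resulting flow. We measure distances on $SM$ through a fixed embedding in a Euclidean space, and put
\[
w_k:=(x_k,u_k),\qquad d_k:=\abs{w_{k+1}-\Phi_{t_k}(w_k)}\leq C.
\]
For nonzero vectors $A$ and $A'$, we have
\begin{equation}\label{eq:unit}
\norm{\frac{A}{\norm{A}}-\frac{A'}{\norm{A'}}}\leq\frac{2\norm{A-A'}}{\norm{A}}.
\end{equation}
If $k$ is not a reversal, applying this to $\eta_{k+1}$ and $B_kv_k$ gives $\abs{w_{k+1}-\Psi_{t_k}(w_k)}\leq C\kappa_k$. The distance between $\Psi_{t_k}(w_k)$ and $\Phi_{t_k}(w_k)$ is $O(t_k^2)$ in case (G1) and zero in case (G2). Together with \eqref{eq:turning} and Step 2, this shows that $\sum d_k=o(\ell)$.

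\emph{Step 4: passage to the limit.}
Let $\Omega$ be the compact set of cluster points $(x,u)$ of $\{w_k\}$ that satisfy $\ip{\grad f(x)}{u}=0$. Fix $T>0$. The range $i\leq k<j$ contains at least $\lfloor\ell/(T+\bar r)\rfloor$ disjoint blocks of consecutive steps, each of total length between $T$ and $T+\bar r$. On one of these blocks, the sum of the $d_k$ is $o(1)$. Let $\nu$ be its first index. The maps $\Phi_s$ with $0\leq s\leq T+\bar r$ are uniformly Lipschitz on compact sets. Telescoping therefore gives
\[
\abs{w_k-\Phi_{t_\nu+\dots+t_{k-1}}(w_\nu)}=o(1)
\]
uniformly over the block, including its endpoint. Along a subsequence of $m$, the points $w_\nu$ converge to some $w^T$. Since $a_k\leq1/m$ on the block and $\nu\to\infty$, for each $s\in[0,T]$ there is $s'\in[s,s+\bar t]$ with $\Phi_{s'}(w^T)\in\Omega$.

Let $w$ be a cluster point of $\Phi_{T/2}(w^T)$ as $T\to\infty$. Since $\Omega$ is closed, the orbit of $w$ meets $\Omega$ in every closed time interval of length $\bar t$. It therefore stays in the region where the cutoff equals $1$, and its projection to $M$ is the required curve.
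\end{proof}

A Hadamard manifold is a complete, simply connected manifold of nonpositive sectional curvature. Examples are Euclidean space, hyperbolic space, and the positive-definite matrices with the affine-invariant metric.

\begin{corollary}\label{cor:Hadamard}
Assume \eqref{eq:standing}. Let $M$ be a Hadamard manifold, and let $\{x:f(x)\leq f(x_0)\}$ be compact. Then \eqref{eq:liminf} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $R=\exp$, the truncated formula \eqref{eq:trunc} is used, and the steps satisfy (S3);
\item[(ii)] $R$ is a second-order retraction, and the steps satisfy (S2) with $r_k\to0$ and $\sum_kr_k=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The iterates stay in the sublevel set. In case (i), $t_k=\mathrm{dist}(x_k,x_{k+1})$ is therefore bounded. If \eqref{eq:liminf} failed, Lemma \ref{lem:inf} and Theorem \ref{thm:geodesic} would give a bounded unit-speed geodesic defined on $\real$. A Hadamard manifold has no such geodesic.
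\end{proof}

For $M=\real^n$, case (i) extends the nonconvex convergence theorem of \cite{HZ}, for smooth $f$, from Wolfe line searches to Armijo backtracking with any fixed initial step size.

On a compact manifold all geodesics are bounded, but the tangencies in Theorem \ref{thm:geodesic} are exceptional.

\begin{corollary}\label{cor:generic}
Let $M\subset\real^d$ be a compact $n$-dimensional manifold with any Riemannian metric and any retraction $R$, and let $f$ be smooth. For Lebesgue-almost every polynomial $P$ on $\real^d$ of degree at most $4n-1$, every run on $f+P$ that satisfies \eqref{eq:standing} and one of the following conditions satisfies \eqref{eq:liminf}:
\begin{enumerate}
\item[(i)] the steps satisfy (S1) or (S2) with $r_k\to0$ and $\sum_kr_k=\infty$;
\item[(ii)] $R=\exp$, the truncated formula \eqref{eq:trunc} is used, and the steps satisfy (S3) and $t_k\leq\mathrm{inj}(M)/(4n)$, where $\mathrm{inj}(M)$ is the injectivity radius.
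\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that \eqref{eq:liminf} fails. By Lemma \ref{lem:inf} and Theorem \ref{thm:geodesic}, there is an $R$-geodesic $\Gamma$ with $2n$ distinct points at which $(f+P)\circ\Gamma$ has equal values and zero derivative. This is immediate in case (i). In case (ii), choose one time from each of $2n$ disjoint closed intervals of length $\mathrm{inj}(M)/(4n)$ inside an interval shorter than $\mathrm{inj}(M)$. The corresponding points are distinct, and all cluster points have the same objective value by \eqref{eq:Armijo}.

It remains to exclude this configuration for almost every $P$. Let $\Gamma_w$ be the $R$-geodesic with initial condition $w\in SM$, and put $s_1:=0$. Let $U$ be the set of $(w,s_2,\dots,s_{2n})$ for which the points $\Gamma_w(s_1),\dots,\Gamma_w(s_{2n})$ are distinct. It is a manifold of dimension $4n-2$. Let $\mathcal P$ be the space of polynomials in the statement. The $2n$ derivatives and the $2n-1$ differences of values define a smooth map $U\times\mathcal P\to\real^{4n-1}$.

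The derivative of this map with respect to $P$ is surjective. To see this, choose a linear functional on $\real^d$ that separates the $2n$ points and annihilates none of the $2n$ velocities, and compose it with Hermite interpolation polynomials in one variable. The zero set of the map is thus empty or a manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ has measure zero.
\end{proof}

\section{Sharpness of the Convergence Conditions}\label{sec:sharp}
In this section, $M$ is a Euclidean space and $B_k=B_k^{\mathrm{HZ}}$. As in \cite{Powell,Diao}, we first prescribe the iterates and gradients, and then construct a function that realizes them. A superscript $1$ denotes the first component of a vector.

\subsection{The Condition on the Caps and the Convergence Rate}
The following lemma shows that the second-order loss in \eqref{eq:slope} can occur at every iteration.

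\begin{lemma}\label{lem:spiral}
Let $\mu>1/4$, and let $t_k>0$ satisfy $\sum_kt_k=\infty$. Put $\hat t_k:=\min\{t_k,1\}$. There are smooth functions $f_1,f_2:\real^3\to\real$ with $C$-Lipschitz gradients and $f_1(0)=f_2(0)=0$ such that the method, started at $0$ with step lengths $t_k$, generates the same iterates and gradients for both, and
\begin{gather}
\norm{g_k}\geq\tfrac12,\qquad a_0=1,\qquad 0<a_{k+1}\leq(1-c\hat t_k^{\,2})a_k,\label{eq:decay}\\
f_1(x_{k+1})=f_1(x_k)-a_kt_k,\qquad \inf f_1\geq-C-\sum_ka_kt_k,\label{eq:f1}\\
\inf f_2\geq-C-2\sum_ka_k\hat t_k.\label{eq:f2}
\end{gather}
The constants $c$ and $C$ are absolute.
\end{lemma}

\begin{proof}
\emph{The iterates.}
Write $x=(\xi,z)$ and $u=(u^1,u^\perp)$ in $\real\times\real^2$. Consider the spiral $W(\sigma):=\tanh\sigma\,(\cos\sigma,\sin\sigma)$. For $\sigma\geq0$ and $0<\tau\leq1$,
\begin{equation}\label{eq:chord}
\tau/15\leq\norm{W(\sigma+\tau)-W(\sigma)}\leq\tau.
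\end{equation}
The upper bound follows from $\norm{W'}\leq1$. For the lower bound, the distance is at least $\tau/\cosh^22$ if $\sigma\leq1$, and at least $2\tanh(1)\sin(\tau/2)$ if $\sigma\geq1$.

Start with $x_0=0$, $\sigma_0=0$, and $g_0=(-1,0,0)$. Suppose that $u_k^1\geq1/2$, that $0<a_k\leq1$, and that the $z$-component of $g_k$ is $W(\sigma_k)$. Define
\begin{gather*}
x_{k+1}:=x_k+t_ku_k,\qquad \ell_k:=t_ku_k^1,\qquad \tau_k:=\min\{\ell_k,1\},\qquad \sigma_{k+1}:=\sigma_k+\tau_k,\\
\nu_k:=\norm{W(\sigma_{k+1})-W(\sigma_k)},\qquad h_k:=\nu_k^2/1000.
\end{gather*}
Let $g_{k+1}$ have $z$-component $W(\sigma_{k+1})$, and choose its first component so that $p_k=\ip{g_{k+1}}{u_k}=-(1-h_k)a_k$. Then $\ip{y_{k+1}}{u_k}=\Delta_k=h_ka_k$. Using $u_k^1\geq1/2$, we obtain $\norm{g_{k+1}}\leq5$ and $\nu_k\leq\norm{y_{k+1}}\leq5\nu_k\leq5$. Hence,
\[
B_k\geq\frac{1000\mu(1-h_k)-25}{h_ka_k}\geq\frac{100}{h_ka_k}.
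\]
By \eqref{eq:unit}, we have $\norm{u_{k+1}-u_k}\leq h_ka_k/10$. Thus, $\abs{a_{k+1}+p_k}\leq h_ka_k/2$, that is,
\begin{equation}\label{eq:twosided}
\left(1-\tfrac32h_k\right)a_k\leq a_{k+1}\leq\left(1-\tfrac12h_k\right)a_k.
\end{equation}
In particular, $\norm{u_{k+1}-u_k}\leq(a_k-a_{k+1})/5$. Summing over the steps constructed so far gives $u_{k+1}^1\geq4/5$, so the induction continues.

Since $\hat t_k/2\leq\tau_k\leq\hat t_k$, the decay of $a_k$ in \eqref{eq:decay} follows from \eqref{eq:chord} and \eqref{eq:twosided}. If $\sigma_k\geq1$, then $\norm{g_k}\geq\tanh1>1/2$. If $\sigma_k<1$, then $\sum_{j<k}h_j\leq1/1000$, and \eqref{eq:twosided} gives $\norm{g_k}\geq a_k>1/2$.

\emph{Interpolation in one variable.}
The first components $\xi_k$ of the iterates increase to infinity, with $\xi_{k+1}-\xi_k=\ell_k$. For $i=0,1$, fix a smooth function $\psi_i$ on $[0,\infty)$ that equals $1$ near $0$, vanishes on $[1/3,\infty)$, and has integral $i$. On $[\xi_k,\xi_{k+1}]$, define two weights by $\omega_1:=1$ and
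\[
\omega_2(\xi):=
\begin{cases}
1,&\text{if }\ell_k\leq1,\\
\psi_1(\xi-\xi_k)+\psi_0(\xi_{k+1}-\xi),&\text{if }\ell_k>1.
\end{cases}
\]
Their integrals over this interval are $\ell_k$ and $\tau_k$, respectively.

Let $m_k$ be a scalar or vector sequence with $\norm{m_k}\leq C$ and $\norm{m_{k+1}-m_k}\leq C\tau_k$. For $i=1,2$, define a function $A=I_i[m_k]$ by $A(0)=0$ and
\[
A'(\xi):=
\begin{cases}
m_0\psi_0(-\xi),&\xi\leq0,\\
m_k\omega_i(\xi)+(m_{k+1}-m_k)\psi_0\bigl((\xi_{k+1}-\xi)/\tau_k\bigr),&\xi_k\leq\xi\leq\xi_{k+1}.
\end{cases}
\]
Then $A'=m_k$ near $\xi_k$, so $A$ is smooth. Both $A'$ and $A''$ are bounded by absolute constants. The increment of $A$ over $[\xi_k,\xi_{k+1}]$ is $m_k\ell_k$ for $i=1$ and $m_k\tau_k$ for $i=2$.

\emph{The functions.}
The increments of $u_k$ and $a_k$ are $O(h_k)$, and $h_k\leq\tau_k$. We may therefore define
\[
S:=I_2[1],\qquad Z:=I_1[u_k^\perp/u_k^1],\qquad F_i:=I_i[-a_k/u_k^1].
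\]
These satisfy $S(\xi_k)=\sigma_k$ and $x_k=(\xi_k,Z(\xi_k))$. Fix a smooth, compactly supported map $H:\real^2\to\real^2$ that is the identity near $0$, and set
\[
f_i(\xi,z):=F_i(\xi)+\ip{W(S(\xi))}{H(z-Z(\xi))}.
\]
The second derivatives of $f_i$ are bounded by an absolute constant. At $x_k$, the value of $f_i$ is $F_i(\xi_k)$, its gradient with respect to $z$ is $W(\sigma_k)$, and its derivative along $u_k$ is $u_k^1F_i'(\xi_k)=-a_k$. Hence, $\grad f_i(x_k)=g_k$, and the method reproduces the prescribed sequence.

The second term of $f_i$ is bounded. Moreover, $F_i$ is bounded on $(-\infty,0]$, and $F_i\geq F_i(\xi_{k+1})-C$ on $[\xi_k,\xi_{k+1}]$. The increments of $F_1$ and $F_2$ are $-a_kt_k$ and $-a_k\tau_k/u_k^1$, respectively. This proves \eqref{eq:f1} and \eqref{eq:f2}.
\end{proof}

We will use the following scaling property of \eqref{eq:HZ}. If $f$ is replaced by $x\mapsto(\varepsilon/\Lambda)f(\Lambda x)$ and $t_k$ by $t_k/\Lambda$, where $\varepsilon,\Lambda>0$, then the iterates become $x_k/\Lambda$ and the gradients become $\varepsilon g_k$.

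\begin{theorem}\label{thm:caps}
Let $\mu>1/4$, and let $\{r_k\}$ be a nonincreasing positive sequence that violates \eqref{eq:C}. There is a smooth function on $\real^3$, bounded below and with a Lipschitz gradient, on which the method started at $0$, with Armijo backtracking from the caps $r_k$, satisfies $\inf_k\norm{g_k}>0$.
\end{theorem}

\begin{proof}
If $\sum_kr_k<\infty$, take $f(\xi,z)=\sin(\xi/\sum_kr_k)$. Otherwise, apply Lemma \ref{lem:spiral} to $t_k=\Lambda r_k$. We claim that $\sum_ka_kt_k<\infty$ for a suitable $\Lambda$. If $\inf_kr_k>0$, this holds for every $\Lambda$, because $a_k$ decays geometrically. If $r_k\to0$, then $\hat t_k=t_k$ for large $k$, and \eqref{eq:decay} gives
\[
a_k\leq C_\Lambda\exp\Bigl(-c\Lambda^2\sum_{j<k}r_j^2\Bigr).
\]
It suffices to take $c\Lambda^2\geq\lambda$, where $\lambda$ is a value for which the series in \eqref{eq:C} converges.

By \eqref{eq:f1}, the function $f_1(\Lambda x)/\Lambda$ is bounded below, and the first trial length $r_k$ satisfies \eqref{eq:Armijo} at every iteration, for any $c_1<1$. The gradient norms are at least $1/2$.
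\end{proof}

The next theorem matches the upper bound \eqref{eq:best}.

\begin{theorem}\label{thm:lower}
Let $\mu>1/4$, $N\geq1$, and $L,\delta>0$, and fix any positive step lengths $r_0,\dots,r_{N-1}$. There is a smooth function $f$ on $\real^3$ with an $L$-Lipschitz gradient and $f(0)-\inf f\leq\delta$ such that the method, started at $0$ with these step lengths, satisfies
\[
\min_{k\leq N}\norm{g_k}\geq c\sqrt{L\delta}\,N^{-1/4},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
For any $\Lambda>0$, apply Lemma \ref{lem:spiral} with $t_k=\Lambda r_k$ for $k<N$ and $t_k=1$ for $k\geq N$. By \eqref{eq:decay}, we have $a_k\leq1$ and $\sum_ka_k\hat t_k^{\,2}\leq C\sum_k(a_k-a_{k+1})\leq C$. The Cauchy--Schwarz inequality gives
\[
\sum_ka_k\hat t_k\leq\sqrt N\Bigl(\sum_{k<N}a_k\hat t_k^{\,2}\Bigr)^{1/2}+\sum_{k\geq N}a_k\hat t_k^{\,2}\leq C\sqrt N.
\]
Put $f(x):=(\varepsilon/\Lambda)f_2(\Lambda x)$. For an absolute constant $C_1$, the gradient of $f$ is $C_1\varepsilon\Lambda$-Lipschitz, and $f(0)-\inf f\leq C_1\varepsilon\sqrt N/\Lambda$. Choose $\varepsilon:=\sqrt{L\delta}\,N^{-1/4}/C_1$ and $\Lambda:=L/(C_1\varepsilon)$. Then $f$ has the required properties, and $\norm{g_k}\geq\varepsilon/2$.
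\end{proof}

\subsection{The Condition on the Parameter}
The sufficient descent condition holds for all $\mu>1/4$. When $\mu<1/2$, however, an arbitrarily short step can reverse the search direction and multiply the slope by approximately $4\mu-1<1$.

\begin{theorem}\label{thm:mu}
Let $1/4<\mu<1/2$, $0<\gamma\leq1$, and $r_k=(k+1)^{-\gamma}$. There is a smooth function on $\real^2$, with compact sublevel sets and a Lipschitz gradient, on which the method started at $0$, with Armijo backtracking from the caps $r_k$, accepts every first trial step and converges to a point that is not critical.
\end{theorem}

\begin{proof}
\emph{The iterates.}
Write $x=(\xi,z)$ and put $t_k:=r_k$. Choose $b>0$ and $\lambda$ such that
\[
e^b\leq\frac32,\qquad \frac{4\mu-1}{2-e^b}<\lambda<1,
\]
and put $V(\xi):=e^{b\xi}$. Let $a_0>0$ be small. Set $x_0=0$, $g_0=(-a_0,0)$, $x_1=(1,0)$, and $g_1=(0,V(1))$. Then $B_0=V(1)^2/a_0$, so that $0<a_1\leq a_0$ and $\norm{u_1-u_0}=O(a_0)$.

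Put $\tilde u_0:=u_0$ and $\tilde u_j:=(-1)^{j-1}u_j$ for $j\geq1$. We maintain the following properties for $1\leq j\leq k$: the second component of $g_j$ is $V(\xi_j)$, and
\begin{equation}\label{eq:induction}
0<a_j\leq\lambda^{j-1}a_0,\qquad \norm{\tilde u_j-\tilde u_{j-1}}\leq C_1a_{j-1},
\end{equation}
where $C_1$ depends only on $\mu$ and $b$. If $a_0$ is small enough, independently of $k$, then \eqref{eq:induction} implies $\tilde u_j^1\geq1/2$. Since $t_{j-1}-t_j\geq\gamma(j+1)^{-2}$, it also implies that the numbers $\ell_j:=t_j\tilde u_j^1$ satisfy
\begin{equation}\label{eq:gaps}
\ell_{j-1}-\ell_j\geq\frac\gamma2(j+1)^{-2}-C_1a_{j-1}\geq\frac\gamma4(j+1)^{-2}.
\end{equation}
Hence, $x_{k+1}:=x_k+t_ku_k$ has first component $\xi_{k+1}=1+\ell_1-\ell_2+\dots\pm\ell_k\in[1,2]$.

Put $h_k:=1-V(\xi_k)/V(\xi_{k+1})$, so that $0<\abs{h_k}\leq e^b-1$. Let $g_{k+1}$ have second component $V(\xi_{k+1})$, and choose its first component so that
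\[
p_k=\ip{g_{k+1}}{u_k}=-\frac{a_k}{1-2\mu h_k}.
\]
Then $1\leq\norm{g_{k+1}}\leq C$, $0<-p_k\leq a_k/(2-e^b)$, and $\Delta_k=2\mu h_kp_k$. The vector $y_{k+1}/h_k-g_{k+1}$ has second component zero, and its inner product with $u_k$ is $(2\mu-1)p_k$. Thus, $y_{k+1}/h_k=g_{k+1}+O(a_k)$. From \eqref{eq:HZ}, we obtain
\[
B_kp_k=\frac{\ip{g_{k+1}}{y_{k+1}/h_k}}{2\mu}-\frac{\norm{y_{k+1}/h_k}^2}{4\mu}
=\frac{\norm{g_{k+1}}^2}{4\mu}\bigl(1+O(a_k)\bigr).
\]
It follows that $B_k\leq-c/a_k$. Hence, $\norm{u_{k+1}+u_k}=O(a_k)$ by \eqref{eq:unit}, and
\[
a_{k+1}=\frac{\norm{g_{k+1}}^2-B_kp_k}{\abs{B_k}(1+O(a_k))}=\bigl(4\mu-1+O(a_k)\bigr)\abs{p_k}\in(0,\lambda a_k].
\]
The implied constants depend only on $\mu$ and $b$. Choosing first $C_1$ and then $a_0$ completes the induction.

\emph{The function.}
By \eqref{eq:induction}, we have $\tilde u_k=u_\infty+O(\lambda^k)$ for a unit vector $u_\infty$ with $u^1_\infty\geq1/2$. The alternating series test shows that $x_k$ converges to a point $x_\infty$. Let $m$ be the vector orthogonal to $u_\infty$ whose second component is $1$, and define
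\[
f_0(x):=V(\xi)\ip{m}{x-x_\infty},\qquad F_k:=\sum_{j\geq k}a_jt_j.
\]
We have $\ip{m}{u_k}=O(\lambda^k)$, and summation gives $\ip{m}{x_k-x_\infty}=O(\lambda^k)$. For $k\geq1$, the vector $g_k-V(\xi_k)m$ has second component zero, and its inner product with $u_k$ is $O(\lambda^k)$. Consequently,
\begin{equation}\label{eq:jets}
F_k-f_0(x_k)=O(\lambda^k),\qquad g_k-\grad f_0(x_k)=O(\lambda^k).
\end{equation}

By \eqref{eq:gaps}, the sequence $\xi_1,\xi_3,\dots$ increases and $\xi_2,\xi_4,\dots$ decreases to the same limit, with $\abs{\xi_{k+2}-\xi_k}\geq c(k+1)^{-2}$. Hence, after reducing $c$, the point $x_k$ is at distance at least $d_k:=c(k+1)^{-2}$ from every other iterate. Let $\psi$ be a smooth function that equals $1$ near $0$ and is supported in the open unit disk. Set
\[
f(x):=f_0(x)+\sum_{k=0}^\infty\psi\left(\frac{x-x_k}{d_k}\right)\Bigl(F_k-f_0(x_k)+\ip{g_k-\grad f_0(x_k)}{x-x_k}\Bigr).
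\]
By \eqref{eq:jets}, the derivatives of order $l$ of the $k$th term are $O(\lambda^k(k+1)^{2l})$. Thus, $f$ is smooth, $f(x_k)=F_k$, and $\grad f(x_k)=g_k$. We modify $f$ outside a large disk so that it equals $\norm{x}^2$ near infinity.

Since $F_{k+1}=F_k-a_kt_k$, every first trial step satisfies \eqref{eq:Armijo}, and the method generates $\{x_k\}$. Finally, $\norm{\grad f(x_\infty)}=\lim_k\norm{g_k}\geq1$.
\end{proof}

Theorems \ref{thm:global}, \ref{thm:caps}, and \ref{thm:mu} together give the following characterization. Say that convergence is \emph{guaranteed} for given $\mu$ and $\{r_k\}$ if the method \eqref{eq:method}--\eqref{eq:HZ} satisfies \eqref{eq:liminf} for every instance of Problem \ref{pbl:main}, every retraction, and every run that satisfies Assumption \ref{asm:main} and (S2).

\begin{corollary}\label{cor:iff}
For $\mu>1/2$ and nonincreasing caps, convergence is guaranteed if and only if \eqref{eq:C} holds. For $\mu\in(1/4,\infty)\setminus\{1/2\}$ and $r_k=(k+1)^{-\gamma}$ with $\gamma\geq0$, convergence is guaranteed if and only if $\mu>1/2$ and $1/2<\gamma\leq1$.
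\end{corollary}

\section{Conclusion}\label{sec:conclusion}
For $\mu>1/2$, the HZ directions satisfy a slope inequality that holds for all step sizes. It yields global convergence of the unmodified Riemannian HZ method for nonconvex functions and general retractions, with any of the standard line searches or with none, once the step lengths are suitably capped. For line searches, we determined exactly which nonincreasing caps suffice. For the truncated formula, the same inequality gives convergence under ordinary Armijo backtracking on Euclidean space and Hadamard manifolds when the sublevel set is compact, and under a constant cap for generic functions on compact manifolds.

As in \cite{HZ,GN}, the global statements concern the lower limit of the gradient norms. The borderline value $\mu=1/2$ remains open, as does the question of whether some line search can improve on the worst-case rate $N^{-1/4}$.

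\end{document}
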